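\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{Epidemic Learning by Rows and Columns:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of de Vos et al.\ for Epidemic Learning (EL), a decentralized algorithm in which each of $n$ nodes passes its model to $s$ random peers per round. By symmetry, both the contraction of the models and the variance of their average can be read off from Frobenius norms. Summing the mixing matrix by rows gives the first norm, and Cauchy--Schwarz on its columns bounds the second by the first. The only moment of the random graph left to compute is the mean of $1/(1+\text{in-degree})$. One argument covers both variants of EL and yields the original rates, with the same coefficients and the same range of step-sizes.
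\end{abstract}

\section{Introduction}

In decentralized learning, nodes alternate between gradient steps on their own data and averaging with a few peers~\cite{lian}. The speed of convergence depends on how well this partial averaging imitates a global one, and thus on the communication topology~\cite{koloskova}.

Epidemic Learning (EL), due to de Vos, Farhadkhani, Guerraoui, Kermarrec, Pires and Sharma~\cite{el}, draws a new topology in every round. Their main theorem says that with $n$ nodes, $s$ messages per node per round, and $T$ rounds, EL converges on smooth non-convex losses at the rate
\[
\mathcal{O}\big((nT)^{-1/2}+(sT^2)^{-1/3}+T^{-1}\big).
\]
It covers two variants. EL-Oracle uses a random regular graph. In EL-Local, the nodes choose their recipients independently, so in-degrees fluctuate and communication perturbs the average model. The longest part of the original proof describes one round of communication by expanding the models in edge indicators.

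This paper proves the same theorem without those expansions. The main observation is that EL-Local is irregular only on the receiving side. Every \emph{column} of its mixing matrix has exactly $s+1$ nonzero entries, and this deterministic fact controls the perturbation of the average.

\paragraph{Our contributions}
The theorem and the overall plan (mixing, drift, descent) are those of~\cite{el}. Table~\ref{tab} lists what changes.
\begin{itemize}
\item We obtain the contraction factors of both variants from one trace identity, as two values of a single formula.
\item We bound the variance of the average by the same identity and one use of Cauchy--Schwarz. No correlation between nodes has to be estimated. This also closes a gap in the original derivation of that bound (Section~\ref{sec:discussion}).
\item We bound the model drift by the triangle inequality, and then finish both variants together. The proof invokes no earlier convergence or mixing result.
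\end{itemize}

\begin{table}[t]
\centering\small
\caption{The steps of the two proofs.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l>{\raggedright\arraybackslash}p{5.6cm}>{\raggedright\arraybackslash}p{4.6cm}}
\toprule
\textbf{Step} & \textbf{Original proof~\cite{el}} & \textbf{This proof}\\
\midrule
Contraction & One expansion per variant, using joint probabilities of edges & Trace identity, summed by rows\\
Variance of the average & Sums over up to four nodes, involving two dependent in-degrees & Same identity, summed by columns\\
Drift & Recursion on squared pairwise distances, with a tuned Young parameter & Triangle inequality\\
Descent & Smoothness & Smoothness\\
Final bound & Derived for each variant & Derived once\\
\bottomrule
\end{tabular}
\end{table}

\section{Epidemic Learning}

We recall the setting and the algorithm of~\cite{el}, and write the latter in matrix form.

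\subsection{Problem statement}

Node $i\in[n]$ holds a data distribution $\mathcal{D}^{(i)}$, which defines its loss $f^{(i)}(x):=\E_{\xi\sim\mathcal{D}^{(i)}}[f(x,\xi)]$ for $x\in\R^d$. The nodes seek to minimize
\[
F(x):=\frac1n\sum_{i\in[n]}f^{(i)}(x).
\]

\subsection{Description of EL}\label{sec:alg}

Fix a step-size $\gamma$ and a sample size $1\le s\le n-1$. All nodes start from the same point $x_0$. In round $t$, node $i$ performs two phases.
\begin{enumerate}
\item \emph{Local update.} It draws $\xi^{(i)}_t\sim\mathcal{D}^{(i)}$, computes $g^{(i)}_t:=\nabla f(x^{(i)}_t,\xi^{(i)}_t)$, and sets $y^{(i)}_t:=x^{(i)}_t-\gamma g^{(i)}_t$.
\item \emph{Communication.} It sends $y^{(i)}_t$ to $s$ other nodes. Its next model $x^{(i)}_{t+1}$ is the unweighted mean of $y^{(i)}_t$ and the vectors it receives.
\end{enumerate}
All data points and all the rounds' communication graphs are mutually independent. The two variants differ in the law of the graph.

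\paragraph{EL-Oracle}
The graph is undirected and $s$-regular, and its law is invariant under relabeling the nodes. An example, proposed in~\cite{el}, is a fixed regular graph with randomly permuted labels. Appendix~\ref{app:oracle} shows that the proof also applies under just the edge probabilities used in~\cite{el}.

\paragraph{EL-Local}
The nodes act independently, and each sends to a uniformly random set of $s$ other nodes. This law is also invariant under relabeling.

\paragraph{Matrix form}
Let $X_t,G_t,Y_t\in\R^{n\times d}$ have rows $x^{(i)}_t,g^{(i)}_t,y^{(i)}_t$. Given a graph, let $D_i$ be one plus the number of nodes sending to $i$. Its \emph{mixing matrix} $W$ has $W_{ij}=1/D_i$ if $j=i$ or $j$ sends to $i$, and $W_{ij}=0$ otherwise. With $W_t$ the mixing matrix of round $t$, the algorithm reads
\[
Y_t=X_t-\gamma G_t,\qquad X_{t+1}=W_tY_t .
\]

\section{Theoretical Analysis}

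We state the theorem and then compare our proof with the original one.

\subsection{Convergence of EL}

The hypotheses are those used in~\cite{el}. Each is required for all $i\in[n]$ and all $x,y\in\R^d$.

\begin{assumption}[Smoothness]\label{a:smooth}
The function $f^{(i)}$ is differentiable and $\norm{\nabla f^{(i)}(x)-\nabla f^{(i)}(y)}\le L\norm{x-y}$.
\end{assumption}

\begin{assumption}[Bounded stochastic noise]\label{a:noise}
For $\xi\sim\mathcal{D}^{(i)}$, the vector $\nabla f(x,\xi)$ has mean $\nabla f^{(i)}(x)$ and $\E\norm{\nabla f(x,\xi)-\nabla f^{(i)}(x)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded heterogeneity]\label{a:het}
$\frac1n\sum_{j\in[n]}\norm{\nabla f^{(j)}(x)-\nabla F(x)}^2\le\HH^2$.
\end{assumption}

\begin{theorem}[Theorem 1 of \cite{el}]\label{thm}
Let Assumptions~\ref{a:smooth}--\ref{a:het} hold, let $n\ge2$, $1\le s\le n-1$ and $T\ge1$, and let $F(x_0)-\inf F\le\Delta_0$. Define $(\eta,\kappa)$ as follows.

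\smallskip
\noindent\textbf{a)} For \textbf{EL-Oracle}, $(\eta,\kappa):=(\alpha_s,0)$, where $\displaystyle\alpha_s:=\frac1{s+1}\Big(1-\frac{s}{n-1}\Big)\le\frac1s$.

\smallskip
\noindent\textbf{b)} For \textbf{EL-Local}, $(\eta,\kappa):=(\beta_s,\beta_s)$, where $\displaystyle\beta_s:=\frac1s\Big(1-\Big(1-\frac{s}{n-1}\Big)^{n}\Big)-\frac1{n-1}\le\frac1s$.

\smallskip
\noindent In either case, put
\[
\gamma_\star:=\min\left\{\sqrt{\frac{n\Delta_0}{TL(\sigma^2+\kappa\HH^2)}},\ \sqrt[3]{\frac{\Delta_0}{T\eta L^2(\sigma^2+\HH^2)}},\ \frac1L\right\}.
\]
Then every step-size $\gamma\in\Theta(\gamma_\star)$ with $\gamma\le\frac1{20L}$, for instance $\gamma=\gamma_\star/20$, gives
\begin{equation}\label{eq:rate}
\frac1{nT}\sum_{t=0}^{T-1}\sum_{i\in[n]}\E\norm{\nabla F(x^{(i)}_t)}^2
\in\mathcal{O}\left(\sqrt{\frac{L\Delta_0(\sigma^2+\kappa\HH^2)}{nT}}
+\sqrt[3]{\frac{\eta L^2\Delta_0^2(\sigma^2+\HH^2)}{T^2}}
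+\frac{L\Delta_0}{T}\right).
\end{equation}
\end{theorem}

In $\gamma_\star$, a fraction with denominator zero is read as $+\infty$. We assume $\Delta_0>0$, since otherwise $x_0$ is a minimizer and $\gamma=0$ makes both sides vanish. The proof occupies Appendices~\ref{app:proof} and~\ref{app:lemmas}.

\begin{remark}
The explicit step-sizes chosen in~\cite[Appendix A]{el} lie in $[\gamma_\star/20,\gamma_\star]$ and are at most $1/(20L)$, so the theorem applies to them. Our proof also gives the rate~\eqref{eq:rate} for the average model.
\end{remark}

\subsection{Discussion and comparison to prior results}\label{sec:discussion}

\paragraph{Linear speed-up}
To keep the factor $1/n$ in the first term of~\eqref{eq:rate}, one needs the variance that EL-Local adds to the average to be of order $\beta_s/n$ times the mean squared disagreement. This is part 2(c) of Lemma~1 in~\cite{el}. The proof there expands the inner product of the centered outputs of two nodes and argues that each resulting sum is non-positive. The expansion, however, omits the terms in which the same model reaches both nodes, and these are non-negative. Our Lemma~\ref{lem:mix}(c) establishes the stated inequality, with its original constant. The column bound behind it holds for each realization of the graph, which is why the dependence between in-degrees never enters.

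\paragraph{Constants}
The shorter argument loses nothing numerically. Before the step-size is tuned, both proofs bound the left side of~\eqref{eq:rate} by an expression of the form
\[
\frac{4\Delta_0}{\gamma T}+\frac{L\gamma}{n}\big(c_1\sigma^2+c_2\kappa\HH^2\big)+c_3\,\eta L^2\gamma^2(\sigma^2+\HH^2).
\]
In~\cite{el}, $(c_1,c_2,c_3)$ is $(4,0,400)$ for EL-Oracle and $(844,1328,1000)$ for EL-Local. Our inequality~\eqref{eq:explicit} gives $(2,0,256)$ and $(130,128,256)$.

\section{Related Work}

\paragraph{Decentralized SGD}
Pairing a descent inequality for the average model with a bound on the drift is the standard method~\cite{lian,koloskova}. Our descent step and step-size tuning follow it and are not new. Koloskova et al.~\cite{koloskova} allow random mixing matrices, and Takezawa et al.~\cite{takezawa} obtain sharper rates for a fixed matrix from its whole spectrum. Both assume double stochasticity, which EL-Local lacks.

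\paragraph{Symmetric random topologies}
Apart from~\cite{el}, the closest work is that of Yu et al.~\cite{yu} on learning with random packet loss. Their mixing matrices are not doubly stochastic either. They express the two relevant second-moment matrices as combinations of the identity and the averaging matrix (their equations (5) and (6)), and bound the convergence rate in terms of the two resulting scalars. We use this same reduction. What we add is the evaluation of the scalars for EL by rows and columns. Their convergence bound has a term of order $L^2\gamma^2(\sigma^2+\HH^2)$ without the factor $\eta$, so it would not give the second term of~\eqref{eq:rate}.

\paragraph{Randomized averaging}
Consensus algorithms that preserve the average only in expectation are studied by Fagnani and Zampieri~\cite{fagnani} and by Frasca and Hendrickx~\cite{frasca}. The latter also use Cauchy--Schwarz to bound the deviation of the average, mainly when simultaneous updates are few or uncorrelated. Computing an inverse moment by integrating a generating function, as we do for $D_i$, is classical~\cite{chao}.

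\paragraph{Later work on EL}
Recent work extends randomized communication to model fragments~\cite{mosaic} and adapts the analysis of EL to backdoor detection~\cite{argus}. The latter keeps the drift argument of~\cite{el} and changes the contraction factor. We are not aware of an earlier simplification of the proof of Theorem~\ref{thm}.

\section{Conclusions}

We have reproved the convergence theorem for both variants of Epidemic Learning by one argument. It uses three facts about the topology: its law ignores node labels, every node sends exactly $s$ messages, and $\E[1/D_i]$ has a closed form.

\newpage
\appendix
\begin{center}\LARGE\bfseries Appendix\end{center}

\section*{Organization}
Appendix~\ref{app:proof} states three lemmas and derives Theorem~\ref{thm} from them. Appendix~\ref{app:lemmas} proves the lemmas. Appendix~\ref{app:oracle} comments on the definition of EL-Oracle.

\section{Convergence Proof}\label{app:proof}

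\textbf{Notation:} Let $\tau:=\sqrt{\sigma^2+\HH^2}$, $J:=\frac1n\one\one^\top$ and $P:=I-J$. A bar denotes the average over nodes, so $PX_t$ has rows $x^{(i)}_t-\bar x_t$. For a random $n\times d$ matrix $Z$, we use the $L^2$ norm
\[
\tn{Z}:=\Big(\tfrac1n\,\E\fro{Z}^2\Big)^{1/2}.
\]
As $P$ is an orthogonal projection, $\tn{PZ}\le\tn{Z}$. By induction and Assumptions~\ref{a:smooth} and~\ref{a:noise}, the iterates are square-integrable, so all expectations below are finite. The hypotheses and the pair $(\eta,\kappa)$ are those of Theorem~\ref{thm} throughout.

\subsection{Proof steps}

\paragraph{Mixing.} The first lemma contains everything we use about the topology.

\begin{lemma}\label{lem:mix}
Let $W$ be the mixing matrix of one round, and let $Y$ be a square-integrable random $n\times d$ matrix independent of $W$. Then
\begin{enumerate}
\item[(a)] $\E[JW]=J$;
\item[(b)] $\tn{(W-J)Y}^2=\eta\,\tn{PY}^2$, and $\sqrt\eta\le5/6$;
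\item[(c)] $\tn{(JW-J)Y}^2\le\frac{\kappa}{n}\,\tn{PY}^2$.
\end{enumerate}
\end{lemma}

\paragraph{Drift.} Part (b) keeps the local models close to one another.

\begin{lemma}\label{lem:drift}
If $0<\gamma\le\frac1{20L}$, then $\tn{PX_t}\le8\sqrt\eta\,\gamma\tau$ and $\tn{PY_t}\le8\gamma\tau$ for all $t\ge0$.
\end{lemma}

\paragraph{Descent.} Parts (a) and (c) make communication act on the average as a small centered noise.

\begin{lemma}\label{lem:descent}
If $0<\gamma\le\frac1L$, then for all $t\ge0$,
\[
\E\norm{\nabla F(\bar x_t)}^2\le\frac2\gamma\,\E\big[F(\bar x_t)-F(\bar x_{t+1})\big]
+L^2\tn{PX_t}^2+\frac{L}{\gamma n}\big(\gamma^2\sigma^2+\kappa\tn{PY_t}^2\big).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}
Since $\nabla F$ is $L$-Lipschitz,
\[
\frac1n\sum_{i\in[n]}\E\norm{\nabla F(x^{(i)}_t)}^2\le2\,\E\norm{\nabla F(\bar x_t)}^2+2L^2\tn{PX_t}^2 .
\]
Insert Lemma~\ref{lem:descent}, then Lemma~\ref{lem:drift}, and average over $t$. The values of $F$ telescope, so for every $0<\gamma\le\frac1{20L}$,
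\begin{equation}\label{eq:explicit}
\frac1{nT}\sum_{t=0}^{T-1}\sum_{i\in[n]}\E\norm{\nabla F(x^{(i)}_t)}^2
\le\frac{4\Delta_0}{\gamma T}+\frac{2L\gamma}{n}\big(\sigma^2+64\kappa\tau^2\big)+256\,\eta L^2\gamma^2\tau^2 .
\end{equation}
Here $\sigma^2+64\kappa\tau^2\le65(\sigma^2+\kappa\HH^2)$, because $\kappa\le1$. Let $R_1,R_2,R_3$ be the three terms on the right of~\eqref{eq:rate}. The definition of $\gamma_\star$ gives
\[
\frac{\Delta_0}{\gamma_\star T}=\max\{R_1,R_2,R_3\},\qquad
\frac{L\gamma_\star}{n}(\sigma^2+\kappa\HH^2)\le R_1,\qquad
\eta L^2\gamma_\star^2\tau^2\le R_2 .
\]
Hence the right side of~\eqref{eq:explicit} is in $\mathcal{O}(R_1+R_2+R_3)$ when $\gamma\in\Theta(\gamma_\star)$.
\end{proof}

\section{Proof of the main lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:mix}}

\begin{proof}
\textbf{Symmetry.} The column sums of $W$ add up to $n$ and, by invariance under relabeling, have equal means. Each mean is therefore $1$, which is (a).

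Let $M$ be either $W$ or $JW$, so that $M\one=\one$, and let $Q:=\E[(M-J)^\top(M-J)]$. By the same invariance, $Q$ has one value on its diagonal and one value off it. Also $Q\one=0$. Thus $Q$ is a multiple of $P$, and the multiple is determined by the traces $\operatorname{tr}P=n-1$ and $\operatorname{tr}Q=\E\fro{M-J}^2=\E\fro{M}^2-1$. As $Y$ is independent of $M$,
\begin{equation}\label{eq:trace}
\tn{(M-J)Y}^2=\frac1n\,\E\operatorname{tr}(Y^\top QY)=\frac{\E\fro{M}^2-1}{n-1}\,\tn{PY}^2 .
\end{equation}

\noindent\textbf{Rows and columns.} Row $i$ of $W$ has $D_i$ nonzero entries, all equal to $1/D_i$. Each column has $s+1$ nonzero entries. Using Cauchy--Schwarz on each column, we get
\[
\fro{W}^2=\sum_i\frac1{D_i},\qquad
\fro{JW}^2=\frac1n\sum_j\Big(\sum_iW_{ij}\Big)^2\le\frac{s+1}{n}\,\fro{W}^2 .
\]
With $\mu:=\E[1/D_1]$, the coefficient in~\eqref{eq:trace} is therefore
\[
\text{exactly }\ a:=\frac{n\mu-1}{n-1}\ \text{ for }M=W,
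\qquad
\text{at most }\ b:=\frac{(s+1)\mu-1}{n-1}\ \text{ for }M=JW .
\]

\noindent\textbf{The value of $\mu$.} For EL-Oracle, $\mu=\frac1{s+1}$, so $a=\alpha_s$ and $b=0$. For EL-Local, $D_1-1$ is binomial with parameters $n-1$ and $p:=\frac{s}{n-1}$, so
\[
\mu=\int_0^1\E[z^{D_1-1}]\,dz=\int_0^1(1-p+pz)^{n-1}\,dz=\frac{n-1}{ns}\big(1-(1-p)^n\big).
\]
This gives $a=\beta_s$. It also gives $s\mu\le1-\frac1n$, so that $b\le\frac{\mu-1/n}{n-1}=\frac{\beta_s}{n}$.

Finally, $\Prob(D_1=1)$ is $0$ for EL-Oracle and $(1-p)^{n-1}\le e^{-1}$ for EL-Local. Since $1/D_1\le\frac12$ otherwise, $\eta=a\le\mu\le\frac12(1+e^{-1})<(5/6)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}

\begin{proof}
Split $g^{(i)}_t-\nabla F(\bar x_t)$ as
\[
\big[g^{(i)}_t-\nabla f^{(i)}(x^{(i)}_t)\big]
+\big[\nabla f^{(i)}(\bar x_t)-\nabla F(\bar x_t)\big]
+\big[\nabla f^{(i)}(x^{(i)}_t)-\nabla f^{(i)}(\bar x_t)\big].
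\]
Stacked over $i$, the three brackets have norms $\tn{\cdot}$ at most $\sigma$, $\HH$ and $L\tn{PX_t}$. The first is centered given $X_t$ and the second is a function of $X_t$, so they are orthogonal and their sum has norm at most $\tau$. Since $P$ annihilates matrices with equal rows, $\tn{PG_t}\le\tau+L\tn{PX_t}$. Consequently
\[
\tn{PY_t}\le\tfrac{21}{20}\,\tn{PX_t}+\gamma\tau,
\qquad
\tn{PX_{t+1}}=\tn{P(W_t-J)Y_t}\le\sqrt\eta\,\tn{PY_t},
\]
by the triangle inequality and Lemma~\ref{lem:mix}(b), respectively. Both claims follow by induction from $PX_0=0$, because $\frac{21}{20}\cdot8\cdot\frac56+1=8$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Let $h_t:=\frac1n\sum_i\nabla f^{(i)}(x^{(i)}_t)$. Then
\[
\bar x_{t+1}=\bar x_t-\gamma h_t+\varepsilon_t,
\qquad\text{where}\quad
\varepsilon_t:=\gamma(h_t-\bar g_t)+(\bar x_{t+1}-\bar y_t).
\]
Given $X_t$, the vector $h_t-\bar g_t$ is an average of $n$ independent centered vectors, each of variance at most $\sigma^2$. The vector $\bar x_{t+1}-\bar y_t$ is the common row of $(JW_t-J)Y_t$, so by Lemma~\ref{lem:mix}(a) it is centered given $(X_t,G_t)$. The two summands of $\varepsilon_t$ are thus orthogonal, and with Lemma~\ref{lem:mix}(c) we obtain
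\[
\E[\varepsilon_t\mid X_t]=0,\qquad
\E\norm{\varepsilon_t}^2\le\frac1n\big(\gamma^2\sigma^2+\kappa\tn{PY_t}^2\big).
\]
By the $L$-smoothness of $F$, and then $L\gamma\le1$,
\begin{align*}
\E\big[F(\bar x_{t+1})-F(\bar x_t)\big]
&\le-\gamma\,\E\langle\nabla F(\bar x_t),h_t\rangle+\frac{L\gamma^2}2\,\E\norm{h_t}^2+\frac L2\,\E\norm{\varepsilon_t}^2\\
&\le-\frac\gamma2\,\E\norm{\nabla F(\bar x_t)}^2+\frac\gamma2\,\E\norm{h_t-\nabla F(\bar x_t)}^2+\frac L2\,\E\norm{\varepsilon_t}^2 .
\end{align*}
Jensen's inequality and Assumption~\ref{a:smooth} give $\E\norm{h_t-\nabla F(\bar x_t)}^2\le L^2\tn{PX_t}^2$. Multiplying by $2/\gamma$ and rearranging proves the lemma.
\end{proof}

\section{Notes on the Definition of EL-Oracle}\label{app:oracle}

The verbal description of EL-Oracle in~\cite{el} asks that all pairs of nodes be equally likely to be adjacent. The proof there uses, for distinct $i,j,k$, both of
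\begin{equation}\label{eq:edges}
\Prob(i\sim j)=\frac{s}{n-1},\qquad
\Prob(i\sim j\text{ and }i\sim k)=\frac{s(s-1)}{(n-1)(n-2)} .
\end{equation}
Invariance under relabeling implies both. The following two observations show that our formulation gives up no generality.

\paragraph{Condition \eqref{eq:edges} suffices for our proof.}
Let $A$ be the adjacency matrix of an $s$-regular graph. Then $W=(I+A)/(s+1)$ and $JW=J$, so parts (a) and (c) of Lemma~\ref{lem:mix} are immediate. For part (b), invariance served only to show that $Q=\E[I+2A+A^2]/(s+1)^2-J$ has one value on its diagonal and one value off it. This follows from~\eqref{eq:edges}.

\paragraph{Equal edge probabilities alone do not imply the theorem.}
Let $n=2m$ with $m\ge4$, and let $s=m-1$, so that $\alpha_s=\frac1{n-1}$. Split the nodes into two halves, and let $v\in\{\pm1\}^n$ indicate the half. With probability $\frac{m-1}{n-1}$, take a clique on each half. Otherwise take the complete bipartite graph between the halves, minus a uniformly random perfect matching. Every pair is then adjacent with probability $\frac{s}{n-1}$. Moreover $W_tv=\lambda_tv$ with $\lambda_t\in\{1,-\frac{m-2}{m}\}$, so $\lambda_t^2\ge\frac14$ and $\E\lambda_t=\frac1{n-1}>0$.

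Take $d=1$, $f^{(i)}(x)=\frac12(x-v_i)^2$, exact gradients and $x_0=0$. The hypotheses hold with $\sigma=0$ and $L=\HH=\Delta_0=1$, and $\nabla F(x)=x$. The iterates are $X_t=u_tv$, where $u_0=0$ and $u_{t+1}=\lambda_t((1-\gamma)u_t+\gamma)$. For $0<\gamma\le1$, induction gives $\E u_t\ge0$, and Jensen's inequality then gives $\E u_{t+1}^2\ge\gamma^2/4$. At $T=n-1$ the left side of~\eqref{eq:rate} is therefore at least $\gamma^2/8$. Yet $\gamma_\star=1$ and the three terms on the right sum to $\frac2{n-1}$, so~\eqref{eq:rate} fails as $n\to\infty$.

\end{document}
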